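# From Noisy Fixed-Point Iterations to a Sharp Step-Size Threshold for Private and Langevin Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth and strongly convex objectives, noisy gradient descent forgets its past: it mixes quickly, and the privacy loss of its last iterate stops growing. We determine when this also holds for noisy coordinate descent, which underlies private coordinate descent and random coordinate Langevin sampling. Viewing it as a block-coordinate noisy fixed-point iteration, we show that the answer depends on the full gradient operator, which the algorithm never applies. For step sizes below $2/\beta$, with $\beta$ the global smoothness constant, we prove fast mixing and a privacy bound independent of the number of iterations. This threshold is exact. Just above it, and also at any fixed fraction of the usual coordinate-wise step size, we construct strongly convex objectives with dimension-free condition number whose mixing time is exponential in the dimension $p$. On closely related objectives, the last iterate leaks as much as the entire trajectory, up to a constant factor, for $\Omega(p^{1/3})$ passes over the coordinates.

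## 1 Introduction

Adding Gaussian noise to gradient descent is a standard way both to learn with Differential Privacy (DP) and to sample from a log-concave distribution. In each case, the best guarantees rest on the fact that old perturbations are forgotten. For privacy, this is known as amplification by iteration (Feldman et al., 2018). If only the last iterate is released, the privacy loss on smooth strongly convex problems remains bounded however long training lasts (Chourasia et al., 2021; Altschuler & Talwar, 2022). For sampling, the same property gives fast mixing of the discretized Langevin algorithm (Altschuler & Talwar, 2023).

Coordinate methods update and perturb one coordinate at a time. Their appeal is a larger step size: they can use $1/M$, where $M$ measures smoothness along coordinates and may be $p$ times smaller than the global constant $\beta$ (Nesterov, 2012). Differentially Private Coordinate Descent (DP-CD) relies on these large steps (Mangold et al., 2022), but its privacy is analyzed by composition, as if all iterates were public. Random coordinate Langevin sampling is analyzed under steps limited by $\beta$ (Ding et al., 2021), although the Gibbs sampler needs only coordinate-wise smoothness (Ascolani et al., 2024). To our knowledge, the following question has remained open: *does noisy coordinate descent forget its past at the step sizes for which it converges?*

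We answer it using the viewpoint of Cyffers et al. (2023), who describe private algorithms as noisy, possibly block-wise, iterations of an operator and derive guarantees from that operator alone. For coordinate descent with step size $\gamma$, the operator is $I-\gamma\nabla F$. We prove that the noisy block-coordinate iteration of any contraction mixes quickly and has bounded last-iterate privacy loss, even though noise is added only to the updated block. This covers all step sizes $\gamma<2/\beta$.

Our main result is that the restriction is necessary. For every $c\in(0,1]$, forgetting can fail at $\gamma=(2+c)/\beta$, and it can fail at $\gamma=c/M$ with $M/\mu\le 8$, where $\mu$ is the strong convexity constant. In both cases the algorithm converges linearly to its noise floor. Yet it can have two phases that persist for exponentially many steps, and it can accumulate evidence about one record at the rate allowed by composition. Thus the large steps of coordinate descent are incompatible with worst-case amplification by iteration, even under strong convexity.

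## 2 Related Work

**Privacy amplification by iteration.** Feldman et al. (2018) treat sequences of non-expansive maps, each followed by noise in all directions. Privacy bounds that saturate with time were obtained by Chourasia et al. (2021) and Altschuler & Talwar (2022), and sharpened by Bok et al. (2024). Our positive results steer one run towards another by shifting its noise, an idea found in these works and earlier in Arnaudon et al. (2006). We combine it with the mean-square analysis of random block updates (Iutzeler et al., 2013; Combettes & Pesquet, 2019).

**Private methods with partial updates.** Cyffers et al. (2023) identify DP-CD as a noisy fixed-point iteration, but do not study its last-iterate privacy or its mixing. They consider amplification for the Alternating Direction Method of Multipliers (ADMM), as do Chan et al. (2024). Chen & Liu (2024) analyze hidden-state privacy for a block-wise training scheme through its block subproblems. Chien et al. (2025) obtain convergent bounds for zeroth-order methods by combining directional and isotropic noise.

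**Coordinate-wise sampling.** Ding et al. (2021) bound the Wasserstein error of random coordinate Langevin sampling for small steps. Ascolani et al. (2024) show that the random-scan Gibbs sampler contracts relative entropy at a rate set by the coordinate-wise condition number. Our construction uses the invariant Gaussian of Adler's (1981) over-relaxation. Its two phases are analogous to those of the mean-field Ising model (Levin et al., 2010).

**Negative results.** Amplification by iteration can fail for non-convex losses (Annamalai, 2024), and non-affine aggregation of gradients can destroy the benefits of convexity (Boudou et al., 2026). *Our examples are strongly convex and use exact, unclipped partial derivatives. The failure is caused by the coordinate-wise updates alone.*

## 3 Background

This section recalls the operators, the algorithm and the privacy notions that we use.

### 3.1 Fixed-Point Iterations

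An operator $T$ is *non-expansive* if it is $1$-Lipschitz, and *$\tau$-contractive* if it is $\tau$-Lipschitz with $\tau<1$. Proximal operators are non-expansive. If $F$ is $\mu$-strongly convex and $\beta$-smooth on $\mathbb R^p$, with $\mu\ge0$, then $I-\gamma\nabla F$ is Lipschitz with constant

$$\tau=\max\{1-\gamma\mu,\ \gamma\beta-1\}.$$

A block update applies one component $T_b$ of $T$ and leaves the other blocks unchanged. It need not inherit non-expansiveness. For the isometry $T(u_1,u_2)=(u_2,u_1)$, updating the first block sends $(0,1)$ to $(1,1)$ and fixes $0$.

### 3.2 Noisy Coordinate Descent

Given a dataset $\mathcal D=(d_1,\dots,d_n)$, let $F(x;\mathcal D)=\frac1n\sum_i f(x;d_i)$, and let $r(x)=\sum_j r_j(x_j)$ be a convex regularizer. Noisy coordinate descent draws $j$ uniformly in $\{1,\dots,p\}$ and changes only that coordinate:

$$x_{k+1,j}=\operatorname{prox}_{\gamma r_j}\big(x_{k,j}-\gamma\,\partial_jF(x_k;\mathcal D)+\eta_k\big),\qquad \eta_k\sim\mathcal N(0,\sigma^2).\tag{1}$$

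This is the DP-CD update with equal parameters across coordinates. With $r=0$ and $\sigma^2=2\gamma$, it is random coordinate Langevin sampling for $e^{-F}$.

We say that $F$ is *$M$-coordinate-smooth* if each $\partial_jF$ is $M$-Lipschitz along the basis vector $e_j$. For $r=0$, this gives

$$\mathbb E[F(x_{k+1})\mid x_k]\le F(x_k)-\frac{\gamma(2-\gamma M)}{2p}\|\nabla F(x_k)\|^2+\frac{M\sigma^2}{2}.\tag{2}$$

Under strong convexity, the algorithm therefore converges linearly to a noise floor for every $\gamma<2/M$.

### 3.3 Differential Privacy

Two datasets are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(\mathcal D)\in S)\le e^\varepsilon\,\mathbb P(\mathcal A(\mathcal D')\in S)+\delta$ for all neighbors and all events $S$. This implies that the total variation (TV) distance between the two outputs is at most $e^\varepsilon-1+\delta$.

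Iteration (1) has *sensitivity* $\Delta$ if $\gamma|\partial_jF(x;\mathcal D)-\partial_jF(x;\mathcal D')|\le\Delta$ for all $x$, all $j$ and all neighbors. By composition (Bun & Steinke, 2016), its whole trajectory is then $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP with $\rho=K\Delta^2/(2\sigma^2)$. By Pinsker's inequality, it also satisfies

$$\mathrm{TV}\big((x_k)_{k\le K},(x'_k)_{k\le K}\big)\le\frac{\sqrt K\,\Delta}{2\sigma}.\tag{3}$$

## 4 Forgetting in Noisy Block-Coordinate Fixed-Point Iterations

We first prove positive results for a general iteration, and then specialize them to coordinate descent.

### 4.1 The General Iteration

Let $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_B\subseteq\mathbb R^p$, and let $\Pi_b$ be a non-expansive map with values in $\mathcal U_b$.

> **Algorithm 1: Noisy block-coordinate fixed-point iteration**
>
> **Input:** operator $T=T_{\mathcal D}$, public initial point $u_0\in\mathcal U$, noise level $\sigma>0$.
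>
> For $k=0,\dots,K-1$:
> 1. Draw $b=b_k$ uniformly in $\{1,\dots,B\}$ and $\eta_k\sim\mathcal N(0,\sigma^2I)$.
> 2. Set $u_{k+1,b}=\Pi_b(T_b(u_k)+\eta_k)$ and keep the other blocks unchanged.
>
> **Return** $u_K$.

The sensitivity $\Delta>0$ is now a bound on $\|T_{\mathcal D,b}(u)-T_{\mathcal D',b}(u)\|$ over all $u$, all $b$ and all neighbors.

### 4.2 Privacy and Mixing Analysis

**Theorem 1 (Bounded privacy loss).** *Assume one of the following:*

*(i) every $T_{\mathcal D}$ is $\tau$-contractive, and set $\Lambda=1/(1-\tau)$;*

*(ii) every $T_{\mathcal D}$ is non-expansive and $\mathcal U$ has diameter at most $D$, and set $\Lambda=\max\{1,D/(\sqrt B\Delta)\}$.*

*For $\delta\in(0,1)$, let*

$$\bar K=\big\lceil B\Lambda\log(4B\Lambda^2/\delta)\big\rceil,\qquad \rho=\frac{6\bar K\Delta^2}{\sigma^2}.$$

*Then for every $K$, Algorithm 1 is $(\rho+2\sqrt{\rho\log(4/\delta)},\delta)$-DP, even if the blocks $(b_k)$ are public.*

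**Theorem 2 (Fast mixing).** *If $T$ is $\tau$-contractive and $K$ is even, two runs started at $u_0$ and $u_0'$ satisfy*

$$\mathrm{TV}(u_K,u_K')\le Be^{-K/(2B)}+\frac{\sqrt K\,\|u_0-u_0'\|}{2\sigma}\,e^{-(1-\tau)K/(4B)}.$$

*Sketch of proof.* Block updates contract in mean square. We shift the noise of one run to cancel the effect of the data, and wait until the two runs are close. We then make each block agree when it is next updated. Appendix A gives the full proofs. ∎

### 4.3 Recovering Coordinate Descent

Iteration (1) is Algorithm 1 with $B=p$, $T=I-\gamma\nabla F$ and $\Pi_j=\operatorname{prox}_{\gamma r_j}$. This gives the following.

**Corollary 1 (Step sizes below $2/\beta$).** *Let every $F(\cdot;\mathcal D)$ be $\mu$-strongly convex and $\beta$-smooth, with $\mu>0$ and $\gamma<2/\beta$. Then Theorems 1 and 2 apply to (1) with $\tau=\max\{1-\gamma\mu,\gamma\beta-1\}$. In particular, the privacy bound saturates after $O(\Lambda\log(p\Lambda/\delta))$ passes over the coordinates. For convex objectives on a bounded box, Theorem 1(ii) applies whenever $\gamma\le2/\beta$.*

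## 5 Coordinate Descent Beyond the Non-Expansive Regime

We now show that Corollary 1 cannot be extended. Throughout this section, $r=0$. Given $c\in(0,1]$, we consider two regimes for a $\mu$-strongly convex, $\beta$-smooth and $M$-coordinate-smooth objective:

- **Regime I (just above the threshold):** $\gamma\beta\le2+c$, $\ \gamma M\le2-c/12$ and $\gamma\mu\ge1$.
- **Regime II (small coordinate-wise steps):** $\gamma M\le c$, $\ \gamma\mu\ge c/8$ and $\gamma\beta\le2\cdot10^4/c^2$.

Regime II with $c=1$ corresponds to the standard step size $1/M$. In both regimes, (2) guarantees convergence to the noise floor at a dimension-free rate per pass.

### 5.1 A Convex Objective with Temperature Feedback

Take $\gamma=\sigma=1$. The construction starts from an exact computation for quadratics.

**Lemma 1 (after Adler, 1981).** *Let $H\succ0$ have all diagonal entries equal to $h<2$. For the objective $\frac12x^\top Hx$, every single-coordinate update preserves $\mathcal N(0,H^{-1}/(2-h))$.*

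*Proof.* The update is $x\mapsto A_jx+\eta e_j$ with $A_j=I-e_je_j^\top H$. Expanding the product gives $A_jH^{-1}A_j^\top=H^{-1}-(2-h)e_je_j^\top$. ∎

The factor $1/(2-h)$ acts as a temperature shared by all directions. Stiffening a few directions confines them, but it also raises $h$ and so heats all the others. Replacing $H$ by $H+sG$, with $G\succ0$, can therefore *increase* the mean of $x^\top Gx$.

We turn this effect into a feedback loop. We split $x\in\mathbb R^p$ into $N$ cells $x^1,\dots,x^N\in\mathbb R^m$ and set

$$F(x)=\frac12\sum_{i=1}^N(x^i)^\top Hx^i+N\,\psi\Big(\frac1N\sum_{i=1}^N\omega(x^i)-W_0\Big).\tag{4}$$

Here $\psi$ is convex, and $\omega$ is a truncated, slightly off-center version of $\frac12x^\top Gx$. Each cell sees the stiffness $H+sG$, where $s$ is the current value of $\psi'$. A hotter state raises $s$, which heats the state further. Appendix B specifies all the parameters.

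### 5.2 Exponentially Slow Mixing

**Theorem 3 (Two phases).** *Fix $c\in(0,1]$ and either regime. There are constants $m\in\mathbb N$ and $c_1,C>0$, depending only on $c$, such that the following holds for all $\gamma,\sigma>0$ and all large enough multiples $p$ of $m$. There exist an objective $F$ in that regime and points $x^+,x^-$ of norm at most $C\sigma\sqrt p$ such that the runs of (1) started at $x^\pm$ satisfy*

$$\mathrm{TV}(x_K^+,x_K^-)\ge1-e^{-c_1p}\qquad\text{for all }K\le e^{c_1p}.$$

*The same holds for any coordinate order chosen independently of the noise and the iterates, including the cyclic order.*

*Sketch of proof.* With strong feedback, $\psi'$ saturates at two values $\pm s_0$. In each saturated region the objective is quadratic, and the invariant Gaussian of Lemma 1 puts all but exponentially little mass in that same region. A union bound over time concludes. See Appendix C.1. ∎

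The mixing time is thus exponential in $p$. On the same objective in Regime II, the Gibbs sampler contracts relative entropy by a factor $1-1/(8p)$ per step (Ascolani et al., 2024). Replacing an exact conditional draw by a Langevin step can therefore cause an exponential slowdown, however small the constant $c$ in $\gamma=c/M$.

### 5.3 No Privacy Amplification by Iteration

Theorem 3 compares two distant initial points. For privacy, we need two runs that start together and differ in a single record.

**Theorem 4 (Composition is tight for the last iterate).** *Fix $c\in(0,1]$ and either regime. There are constants $m\in\mathbb N$ and $c_1>0$, depending only on $c$, such that the following holds for all $\gamma,\sigma,\Delta>0$, all $n\ge1$, all large enough multiples $p$ of $m$, and all $K$ with $p\le K\le c_1p^{4/3}$. There exist a loss with objectives in that regime and sensitivity at most $\Delta$, an initial point, and two neighboring datasets for which*

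$$\mathrm{TV}(x_K,x_K')\ge c_1\min\Big\{1,\frac{\sqrt K\,\Delta}{\sigma}\Big\}.$$

*Sketch of proof.* We tune the feedback to its critical value, at which heating exactly offsets the restoring force. Three statistics of the iterate then follow closed equations with a neutral direction. Along this direction, the effect of the differing record grows linearly with $K$, while the noise grows as $\sqrt K$. See Appendix C.2. ∎

This lower bound matches, up to a constant, the bound (3) for the *entire trajectory*. For small $\varepsilon$ and $\delta\le\varepsilon$, guaranteeing $(\varepsilon,\delta)$-DP over either regime requires $\sigma=\Omega(\sqrt K\Delta/\varepsilon)$ for up to $c_1p^{1/3}$ passes. Below $2/\beta$, by contrast, the required noise stops growing after logarithmically many passes.

**Remark 1 (Exactness of the threshold).** Since $c$ is arbitrary in Regime I, the constant $2$ in Corollary 1 cannot be increased, even among step sizes at which coordinate descent converges. Regime II shows that no condition of the form $\gamma\le c/M$ can replace it.

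## 6 Conclusion

We determined the step-size threshold for forgetting in noisy coordinate descent. Convergence of the objective is governed by coordinate-wise smoothness, whereas worst-case mixing and amplification by iteration are governed by contraction of the full operator.

Our counterexamples are worst-case constructions that depend on $\gamma$ and $\sigma$, and their constants are not optimized. We do not determine the smallest value of $\gamma\beta$ at which forgetting can fail when $\gamma M=c$ is small. Our results place it between $2$ and $O(1/c^2)$. We also leave open how the privacy loss grows beyond $p^{4/3}$ steps.

## Appendix A. Analysis of the General Iteration

### A.1 Reminder on Shifting the Noise

**Lemma 2.** *Let $\zeta_k$ be a function of $b_0,\dots,b_k$ and $\eta_0,\dots,\eta_{k-1}$. Let $\mathsf P$ be the law of $(b_k,\eta_k+\zeta_k)_{k<K}$ and $\mathsf Q$ that of $(b_k,\eta_k)_{k<K}$. Then*

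$$\mathrm{KL}(\mathsf P\|\mathsf Q)=\frac1{2\sigma^2}\,\mathbb E\sum_k\|\zeta_k\|^2.$$

*If $\sum_k\|\zeta_k\|^2\le2\rho\sigma^2$ always, then $\mathsf P(S)\le e^\varepsilon\mathsf Q(S)+\delta$ for all $S$, with $\varepsilon=\rho+2\sqrt{\rho\log(1/\delta)}$.*

*Proof.* By induction, $\zeta_k$ is also a function of the blocks and the past shifted noises. Under $\mathsf P$, the log-likelihood ratio is therefore

$$\sum_k\frac{\langle\zeta_k,\eta_k\rangle}{\sigma^2}+\sum_k\frac{\|\zeta_k\|^2}{2\sigma^2}.$$

The first sum is a centered martingale, which gives the first claim. Under the bound on the shifts, this sum is sub-Gaussian with variance proxy $2\rho$. The log-likelihood ratio then exceeds $\varepsilon$ with probability at most $\delta$. ∎

### A.2 The Coupling

Let $u'$ be the run with operator $T'$, blocks $(b_k)$ and noises $(\eta_k)$. Let $\tilde u$ be the run with operator $T$, started at $u_0$, with the same blocks and noises $\eta_k+\zeta_k$. Write $v_k=\tilde u_k-u_k'$, and let $\mathcal F_k$ denote the history before $b_k$ is drawn.

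*Steering with gain $\lambda\in[0,1]$* means choosing, for $b=b_k$,

$$\zeta_k=T_b'(\tilde u_k)-T_b(\tilde u_k)-\lambda\big(T_b'(\tilde u_k)-T_b'(u_k')\big).$$

Since $\Pi_b$ is non-expansive, $\|v_{k+1,b}\|\le(1-\lambda)\|T_b'(\tilde u_k)-T_b'(u_k')\|$. If $T'$ is $\tau$-Lipschitz with $\tau\le1$, averaging over $b$ gives

$$\mathbb E\big[\|v_{k+1}\|^2\mid\mathcal F_k\big]\le\Big(1-\frac{1-(1-\lambda)\tau}{B}\Big)\|v_k\|^2.\tag{5}$$

With gain $1$, the updated block of $v$ becomes zero and the other blocks are unchanged. Hence $\|v_k\|$ does not increase, and $v$ vanishes once every block has been drawn.

### A.3 Proof of Theorem 1

Let $T$ and $T'$ correspond to neighboring datasets. If $K<2\bar K$, steer throughout with gain $0$. Then $v_k=0$ and $\|\zeta_k\|\le\Delta$, so Lemma 2 concludes. Otherwise, we use three phases.

**Step 1: No shift during the first $K-2\bar K$ steps.** We claim that $\mathbb E\|v_k\|^2\le B\Delta^2\Lambda^2$ in this phase. In case (ii), this follows from the diameter bound. In case (i), convexity of the square gives

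$$\|T(\tilde u_k)-T'(u_k')\|^2\le\big(\tau\|v_k\|+\sqrt B\Delta\big)^2\le\tau\|v_k\|^2+(1-\tau)B\Delta^2\Lambda^2.$$

Moreover, $\mathbb E[\|v_{k+1}\|^2\mid\mathcal F_k]\le(1-\frac1B)\|v_k\|^2+\frac1B\|T(\tilde u_k)-T'(u_k')\|^2$. The claim follows by induction from $v_0=0$.

**Step 2: Bringing the runs close.** For the next $\bar K$ steps, use gain $\lambda=0$ in case (i) and $\lambda=1/\Lambda$ in case (ii). By (5), $\mathbb E\|v_k\|^2$ shrinks by a factor $1-1/(B\Lambda)$ at each step, so it ends below $\delta\Delta^2/4$. By Markov's inequality, the phase ends with $\|v\|\le\Delta$, except with probability $\delta/4$.

The shifts satisfy $\|\zeta_k\|^2\le2\Delta^2+2X_k$, where $X_k=\lambda^2\|T_{b_k}'(\tilde u_k)-T_{b_k}'(u_k')\|^2$. In case (i), $X_k=0$. In case (ii), $X_k\le B\Delta^2$ and $\mathbb E[X_k\mid\mathcal F_k]\le\Delta^2$. The inequality $e^x\le1+(e-1)x$ on $[0,1]$ then gives

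$$\mathbb P\Big(\sum_kX_k>3\bar K\Delta^2\Big)\le e^{-(4-e)\bar K/B}\le\delta/4.$$

**Step 3: Merging the runs.** For the last $\bar K$ steps, use gain $1$. If $\|v\|\le\Delta$ at the start of this phase, every shift has norm at most $2\Delta$. Every block is drawn, except with probability $Be^{-\bar K/B}\le\delta/4$.

**Step 4: Conclusion.** With probability at least $1-3\delta/4$, we have $\tilde u_K=u_K'$ and

$$\sum_k\|\zeta_k\|^2\le(2+6+4)\bar K\Delta^2=2\rho\sigma^2.$$

Set the shifts to zero from the first step at which this budget would be exceeded. This changes nothing on the event above. Lemma 2, applied with $\delta/4$, yields

$$\mathbb P(u_K'\in S)\le\mathbb P(\tilde u_K\in S)+3\delta/4\le e^\varepsilon\,\mathbb P(u_K\in S)+\delta.$$

The argument is unchanged if $S$ also depends on the blocks. ∎

### A.4 Proof of Theorem 2

Take $T'=T$ and start $u'$ at $u_0'$. Use gain $0$ for the first $K/2$ steps, so that the shifts vanish. By (5), $\mathbb E\|v_{K/2}\|^2\le e^{-(1-\tau)K/(2B)}\|v_0\|^2$.

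Use gain $1$ for the remaining steps. Each shift has norm at most $\|v_{K/2}\|$, and $\mathbb P(\tilde u_K\ne u_K')\le Be^{-K/(2B)}$. Lemma 2 and Pinsker's inequality give

$$\mathrm{TV}(\tilde u_K,u_K)\le\Big(\frac{K\,\mathbb E\|v_{K/2}\|^2}{8\sigma^2}\Big)^{1/2}.$$

The triangle inequality concludes. ∎

## Appendix B. Construction of the Hard Objectives

It suffices to treat $\gamma=\sigma=1$. For general values, replace $F$ by $\frac{\sigma^2}{\gamma}F(\cdot/\sigma)$. The rescaled iterates $x_k/\sigma$ then follow the normalized iteration, the products $\gamma\mu,\gamma M,\gamma\beta$ are preserved, and the sensitivity is multiplied by $\sigma$.

### B.1 A Single Cell

On $\mathbb R^m$, let $q=1/m$, $P=q\mathbf 1\mathbf 1^\top$ and $Q=I-P$. Define

$$H=a_1P+a_2Q,\qquad G=a_1P+\theta a_2Q,$$

with the following parameters.

| Regime | $m$ | $a_1$ | $a_2$ | $\theta$ |
|---|---|---|---|---|
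| I | $2$ | $2-c/6$ | $2-c/6$ | $1$ |
| II | $\lceil1024/c^2\rceil$ | $mc/4$ | $c/4$ | $m^{-1/2}$ |

In both cases, $0\prec G\preceq H$ and $\|G\|=\|H\|=a_1$. The two matrices have constant diagonals

$$h=qa_1+(1-q)a_2,\qquad h'=qa_1+(1-q)\theta a_2.$$

In Regime II, $c/4\le h'\le h\le c/2$.

Write $\|x\|_G^2=x^\top Gx$. For a small $\alpha>0$, let $\omega_0(x)=\frac12\|x-\alpha\mathbf 1\|_G^2$. By Lemma 1 and a translation, for small $|s|$, every coordinate update for the objective $\frac12x^\top Hx+s\,\omega_0(x)$ preserves

$$\nu_s=\mathcal N\Big(\frac{s\alpha}{1+s}\mathbf 1,\ \frac{(H+sG)^{-1}}{2-h-sh'}\Big).$$

The mean of $\omega_0$ under $\nu_s$ is

$$W(s)=\frac{1}{2(2-h-sh')}\Big(\frac1{1+s}+\frac{(m-1)\theta}{1+s\theta}\Big)+\frac{a_1m\alpha^2}{2(1+s)^2}.$$

Set $W_0=W(0)$ and $\kappa=W'(0)$. At $\alpha=0$,

$$\frac{\kappa}{W_0}=\frac{h'}{2-h}-\frac{1+(m-1)\theta^2}{1+(m-1)\theta}\ \ge\ \begin{cases}12/c-2\ \ge\ 10/c&\text{in Regime I,}\\ c/8-2/\sqrt m\ \ge\ c/16&\text{in Regime II.}\end{cases}\tag{6}$$

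In particular, $\kappa>0$ for small $\alpha$. This is the heating effect of Section 5.1.

### B.2 Closed Moment Equations

For $x\in\mathbb R^m$, define

$$z(x)=(U,V,Y)=\big(\tfrac12\|Px\|^2,\ \tfrac12\|Qx\|^2,\ \mathbf 1^\top x\big).$$

Then $\omega_0(x)=w^\top z(x)+a_1m\alpha^2/2$, with $w=(a_1,\theta a_2,-\alpha a_1)$.

Consider the objective $\frac12x^\top Hx+s\,\omega_0(x)-t\mathbf 1^\top x$, where the tilt $t$ will encode the data. Its gradient is $\Gamma=(H+sG)x-\varphi\mathbf 1$, with $\varphi=s\alpha a_1+t$.

Let $\phi$ be a quadratic function whose Hessian has constant diagonal $d$. Summed over the $m$ coordinate updates, the expected change of $\phi$ is $-\langle\nabla\phi,\Gamma\rangle+\frac d2(\|\Gamma\|^2+m)$. Write $a_{1,s}=(1+s)a_1$ and $a_{2,s}=(1+s\theta)a_2$. The summed expected change of $z$ is then

$$\Phi(z,s,t)=\begin{pmatrix}-2a_{1,s}U+\varphi Y+q\Theta\\ -2a_{2,s}V+(1-q)\Theta\\ -a_{1,s}Y+m\varphi\end{pmatrix},\tag{7}$$

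where

$$\Theta=a_{1,s}^2U+a_{2,s}^2V-\varphi a_{1,s}Y+\frac m2(1+\varphi^2).$$

Note that $\Phi$ is affine in $z$.

Let $z^*(s)=\mathbb E_{\nu_s}z$ and $z^*=z^*(0)$. With $\Theta^*=m/(2-h)$, we have $2a_1U^*=q\Theta^*$, $2a_2V^*=(1-q)\Theta^*$ and $Y^*=0$. The partial derivatives of $\Phi$ at $(z^*,0,0)$ are

$$A=\begin{pmatrix}-2a_1+qa_1^2&qa_2^2&0\\(1-q)a_1^2&-2a_2+(1-q)a_2^2&0\\0&0&-a_1\end{pmatrix},\quad \Phi_s=\begin{pmatrix}q\Theta^*(h'-1)\\(1-q)\Theta^*(h'-\theta)\\m\alpha a_1\end{pmatrix},\quad \Phi_t=\begin{pmatrix}0\\0\\m\end{pmatrix}.$$

The upper-left $2\times2$ block $A_0$ of $A$ has determinant $2a_1a_2(2-h)>0$, and its diagonal entries are negative.

**Lemma 3 (A neutral direction).** *Let $J=A+\Phi_sw^\top/\kappa$ and $\ell=-A^{-\top}w$. Then $\ell^\top J=0$ and $\ell^\top\Phi_t=-m\alpha$. For small enough $\alpha$, the other two eigenvalues of $J$ have negative real parts.*

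*Proof.* Invariance of $\nu_s$ gives $\Phi(z^*(s),s,0)=0$. Differentiating at $s=0$ yields

$$\kappa=-w^\top A^{-1}\Phi_s=\ell^\top\Phi_s.$$

Hence $\ell^\top J=-w^\top+w^\top=0$. The third entry of $\ell$ is $-\alpha$, which gives the second identity.

At $\alpha=0$, the matrix $J$ is block diagonal. It consists of the entry $-a_1$ and a singular $2\times2$ block of trace $\operatorname{tr}A_0+w^\top\Phi_s/\kappa$, where

$$w^\top\Phi_s=\Theta^*\big(h'^2-qa_1-(1-q)\theta^2a_2\big).$$

In Regime II, $h'^2\le c/4=qa_1$, so this trace is negative. In Regime I, we have $\operatorname{tr}A_0=h^2-4h$, $w^\top\Phi_s=\Theta^*h(h-1)$ and $\kappa=\Theta^*(h-1)/(2-h)$, so the trace equals $-2h$.

At $\alpha=0$, the matrix $J$ thus has one zero eigenvalue and two negative ones. The claim follows by continuity in $\alpha$. ∎

### B.3 The Full Objective

Let $s_0,\varrho>0$ be small constants and $R=\sqrt{\varrho N}$. Define

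$$\omega(x)=\omega_0(x)-\tfrac12\big(\|x-\alpha\mathbf 1\|_G-R\big)_+^2.$$

This is the Huber function of $\|x-\alpha\mathbf 1\|_G$. It equals $\omega_0$ on the *quadratic zone* $\{\|x-\alpha\mathbf 1\|_G\le R\}$.

Both $\omega$ and $\omega_0-\omega$ are convex, and $\nabla\omega(x)=\min\{1,R/\|x-\alpha\mathbf 1\|_G\}\,G(x-\alpha\mathbf 1)$. It follows that

$$0\preceq\nabla^2\omega\preceq G\ \text{ a.e.},\qquad(\partial_j\omega)^2\le h'R^2,\qquad\|\nabla\omega\|^2\le2a_1\omega.\tag{8}$$

For a *feedback strength* $g\in\{1,2\}$, let $\psi'(y)$ be $gy/\kappa$ clipped to $[-s_0,s_0]$, and define $F$ by (4) with $p=mN$. Writing $\bar\omega(x)=\frac1N\sum_i\omega(x^i)$ and $s(x)=\psi'(\bar\omega(x)-W_0)$, we have

$$\nabla_{x^i}F(x)=Hx^i+s(x)\nabla\omega(x^i).\tag{9}$$

**Lemma 4 (Regularity).** *If $\alpha$, then $s_0$, then $\varrho$ are chosen small enough, independently of $N$, then $F$ lies in the stated regime for both values of $g$.*

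*Proof.* The gradient of $F$ is locally Lipschitz. By mollification, it suffices to bound its Hessian almost everywhere. With $\Omega=(\nabla\omega(x^i))_{i\le N}$,

$$\nabla^2F=\operatorname{diag}\big(H+s(x)\nabla^2\omega(x^i)\big)_{i\le N}+\frac{\psi''}{N}\,\Omega\Omega^\top.$$

Here $0\le\psi''\le2/\kappa$, and $\psi''=0$ unless $\bar\omega\le W_0+\kappa s_0$. By (8), we may take

$$\mu=(1-s_0)a_2,\qquad M=(1+s_0)h+\frac{2h'\varrho}{\kappa},\qquad\beta=a_1\Big(1+5s_0+\frac{4W_0}{\kappa}\Big).$$

Let $\alpha,s_0,\varrho\to0$ and apply (6).

- In Regime I, $\mu$ and $M$ tend to $2-c/6$. The limit of $\beta$ is at most $(2-c/6)(1+0.4c)<2+c$.
- In Regime II, $\mu$ tends to $c/4$ and $M$ tends to $h\le c/2$. The limit of $\beta$ is at most $\frac{mc}4(1+64/c)<17m<2\cdot10^4/c^2$.

All the required inequalities are strict in the limit, which proves the claim. ∎

We fix $\alpha>0$, $s_0$ and $\varrho$ so that Lemmas 3 and 4 hold. Since $W'(0)=\kappa$, we can also require

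$$\pm\big(W(\pm s_0)-W_0\big)\ge\tfrac34\kappa s_0.\tag{10}$$

From now on, constants depend only on $c$ and the regime.

## Appendix C. Proofs of the Lower Bounds

### C.1 Proof of Theorem 3

Take $g=2$. Let $S_\pm$ be the set of $x\in\mathbb R^p$ such that every cell lies in the quadratic zone, $\|x\|\le C\sqrt p$, and

$$\pm\Big(\frac1N\sum_i\omega_0(x^i)-W_0\Big)\ge\frac{\kappa s_0}2.$$

The sets $S_+$ and $S_-$ are disjoint. On $S_\pm$ we have $s(x)=\pm s_0$. By (9), the gradient of $F$ there equals that of the quadratic

$$F_\pm(x)=\sum_i\Big(\tfrac12(x^i)^\top Hx^i\pm s_0\,\omega_0(x^i)\Big).$$

Let $\nu^\pm=\nu_{\pm s_0}^{\otimes N}$. Under this law, the variables $\omega_0(x^i)$ are i.i.d. and sub-exponential, with mean $W(\pm s_0)$. The variables $\|x^i\|^2$ are also i.i.d. and sub-exponential. By (10), Chernoff's bound and $R^2=\varrho N$, there are $C,c_1>0$ such that $\nu^\pm(S_\pm^c)\le e^{-4c_1p}$ for all large $p$.

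Run the algorithm on $F_\pm$ from a point drawn from $\nu^\pm$. Every coordinate update preserves $\nu^\pm$, so each iterate has this law, whatever the order of the coordinates. For large $p$, the probability that some iterate up to time $e^{c_1p}$ lies outside $S_\pm$ is at most

$$(e^{c_1p}+1)\,e^{-4c_1p}\le\tfrac12e^{-c_1p}.$$

Until that happens, the run coincides with the run on $F$ that uses the same randomness.

By averaging, there is a fixed point of departure $x^\pm\in S_\pm$ from which the run on $F$ stays in $S_\pm$ up to time $e^{c_1p}$ with probability at least $1-\frac12e^{-c_1p}$. Since $S_+$ and $S_-$ are disjoint, the theorem follows. ∎

### C.2 Proof of Theorem 4

Take $g=1$ and consider the objectives $F_t(x)=F(x)-t\mathbf 1^\top x$ for $t\in[0,1]$. They all lie in the same regime as $F$. Draw $x_0\sim\nu_0^{\otimes N}$, and define

$$\hat z_k=\frac1N\sum_iz(x_k^i)-z^*,\qquad\varsigma=\frac{\sqrt K}{p}.$$

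For $p\le K\le p^{4/3}$, we have $p^{-1/2}\le\varsigma\le p^{-1/3}$.

Let $r_0>0$ be a small constant. Let $k^\dagger$ be the first time at which $|\hat z_k|>r_0$ or some cell lies outside the quadratic zone. If $r_0$ is small enough, then for $k<k^\dagger$ the function $\psi'$ is not saturated, and

$$s(x_k)=w^\top\hat z_k/\kappa.$$

**Step 1: Linearizing the dynamics.** Since $\Phi$ is affine in $z$, equations (7) and (9) give, for $k<k^\dagger$,

$$\mathbb E[\hat z_{k+1}-\hat z_k\mid\mathcal F_k]=\frac1p\,\Phi\big(z^*+\hat z_k,\ w^\top\hat z_k/\kappa,\ t\big).$$

The right-hand side is a polynomial in $(\hat z_k,t)$ that vanishes at the origin. Hence

$$\hat z_{k+1}=\Big(I+\frac Jp\Big)\hat z_k+\frac1p\big(t\Phi_t+\mathcal R_k\big)+\xi_k,\qquad|\mathcal R_k|\le C\big(|\hat z_k|^2+t^2\big),\tag{11}$$

where $\xi_k$ is a martingale difference. We set $\xi_k=0$ for $k\ge k^\dagger$, and $\Xi_k=\sum_{l<k}\xi_l$.

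**Step 2: Bounding fourth moments.** For a cell $x\in\mathbb R^m$, let $\mathcal V(x)=\|x\|_H^4$. With $A_j$ as in Lemma 1,

$$\|A_jx\|_H^2=\|x\|_H^2-(2-h)(Hx)_j^2.$$

Thus $\mathcal V(A_jx)\le\|x\|_H^2\|A_jx\|_H^2$. Averaging over $j$ gives at most $(1-\iota)\mathcal V(x)$, where $\iota=(2-h)a_2/m\in(0,1)$.

Before time $k^\dagger$, an updated cell becomes $x^{\mathrm{new}}=A_jx+\chi e_j$, with $|\chi|\le C(r_0\|x\|+1)+|\eta|$. We use the inequality $(y+y')^4\le(1+\iota/2)y^4+C_\iota y'^4$. For $r_0$ small enough, it gives

$$\mathbb E\,\mathcal V(x^{\mathrm{new}})\le(1-\iota/4)\,\mathcal V(x)+C.\tag{12}$$

The updated cell is chosen uniformly, so $\bar{\mathcal V}_k=\frac1N\sum_i\mathcal V(x_k^i)$ satisfies

$$\mathbb E\big[\mathbb 1_{k+1\le k^\dagger}\bar{\mathcal V}_{k+1}\big]\le\Big(1-\frac{\iota}{4N}\Big)\mathbb E\big[\mathbb 1_{k\le k^\dagger}\bar{\mathcal V}_k\big]+\frac CN.$$

Since $\mathbb E\bar{\mathcal V}_0\le C$, these expectations are bounded uniformly in $k$ and $N$. Combined with (12), this shows that the cell updated at step $k$ satisfies $\mathbb E[\mathbb 1_{k<k^\dagger}\mathcal V]\le C$, both before and after its update.

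**Step 3: A good event.** We collect three estimates.

- The initial cells are independent, so $\mathbb E|\hat z_0|^2\le C/N\le C'\varsigma^2$.
- Each step changes a single cell, and $z$ is quadratic. Step 2 therefore gives $\mathbb E|\xi_k|^2\le C/N^2$. By Doob's inequality, $\mathbb E\max_{k\le K}|\Xi_k|^2\le C'\varsigma^2$.
- For large $N$, a cell outside the quadratic zone has $\mathcal V\ge N^2/C$. Apply Markov's inequality to the $N$ initial cells and to the updated cells. The probability that some cell is outside the zone at a time $k\le\min\{K,k^\dagger\}$ is at most $C(N+K)/N^2\le C'\varsigma^2$.

Hence there is a constant $C_1$ such that, for large $p$ and each $t\in[0,1]$, the following event $\mathcal G$ has probability at least $3/4$: $|\hat z_0|\le C_1\varsigma$, $\ \max_{k\le K}|\Xi_k|\le C_1\varsigma$, and all cells stay in the quadratic zone up to time $\min\{K,k^\dagger\}$.

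**Step 4: Staying close to equilibrium.** Let $E=I+J/p$. By Lemma 3, $\mathbb R^3$ is the direct sum of $\ker J$ and an invariant subspace on which $\|E^k\|\le Ce^{-k/(Cp)}$ for large $p$. Therefore

$$\sup_k\|E^k\|\le C,\qquad\sum_{k\ge0}\|E^{k+1}-E^k\|\le C.$$

Summation by parts gives

$$\sum_{l<k}E^{k-1-l}\xi_l=\Xi_k+\sum_{l=1}^{k-1}\big(E^{k-l}-E^{k-1-l}\big)\Xi_l,$$

which has norm at most $C\varsigma$ on $\mathcal G$.

Suppose that $t\le t_1:=C_0/\sqrt K$, for a constant $C_0$ chosen in Step 5. Then $t\le tK/p\le C_0\varsigma$, and $t_1\le1$ for large $p$. Unrolling (11) shows that on $\mathcal G$, for $k\le\min\{K,k^\dagger\}$,

$$|\hat z_k|\le C_2(1+C_0)\varsigma+C_2\frac Kp\Big(t^2+\max_{l<k}|\hat z_l|^2\Big).$$

The constant $C_2\ge1$ does not depend on $C_0$, and we take it at least as large as the constant in (11).

Let $\bar z=2C_2(1+C_0)\varsigma$. If $|\hat z_l|\le\bar z$ for all $l<k$, the last term is at most

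$$8C_2^3(1+C_0)^2\,\frac{K^{3/2}}{p^2}\,\varsigma\ \le\ \varsigma,$$

provided that $K\le c_1p^{4/3}$ with $c_1$ small enough. By induction, $|\hat z_k|\le\bar z$ for all $k\le\min\{K,k^\dagger\}$. For large $p$ we have $\bar z\le r_0$. Thus, on $\mathcal G$, we have $k^\dagger>K$ and $\frac1p\sum_{k<K}|\mathcal R_k|\le\varsigma$.

**Step 5: Reading the tilt from the last iterate.** Multiply (11) by $\ell^\top$ and sum over $k<K$. By Lemma 3, the restoring term disappears. On $\mathcal G$, we obtain

$$\Big|\ell^\top\hat z_K+m\alpha\,t\,\frac Kp\Big|\le C_3\varsigma,\qquad C_3=|\ell|(2C_1+1).$$

Choose $C_0=3C_3/(m\alpha)$, so that $m\alpha t_1K/p=3C_3\varsigma$. The event $\{|\ell^\top\hat z_K|\le C_3\varsigma\}$ depends only on $x_K$. It has probability at least $3/4$ when $t=0$, and at most $1/4$ when $t=t_1$.

By averaging over $x_0$, there is a deterministic initial point for which the laws of $x_K$ under $t=0$ and $t=t_1$ are at TV distance at least $1/2$.

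**Step 6: Neighboring datasets.** Split $[0,t_1]$ into $L=\lceil t_1/\Delta\rceil$ equal intervals. By the triangle inequality, the endpoints $t'<t''$ of one of them give laws at TV distance at least

$$\frac1{2L}\ge\frac14\min\Big\{1,\frac{\sqrt K\Delta}{C_0}\Big\}.$$

For records $d\in\{0,1\}$, define the loss

$$f(x;d)=F(x)-\big(t'+nd\,(t''-t')\big)\mathbf 1^\top x.$$

Its sensitivity is $t''-t'\le\Delta$. The neighboring datasets $(0,\dots,0)$ and $(1,0,\dots,0)$ have objectives $F_{t'}$ and $F_{t''}$. Decreasing $c_1$ if necessary completes the proof. ∎
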